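\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}

\title{``Stopped for Speeding'': A Short Proof of Dimension-Free
Acceleration on Non-Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Carmon, Duchi, Hinder and Sidford that
a deterministic first-order method can reach $\norm{\nabla f(x)}\le\epsilon$
in $O(\epsilon^{-7/4}\log(1/\epsilon))$ evaluations when $f$ has Lipschitz
gradient and Hessian. We run the heavy-ball method without friction and restart
it whenever it exceeds a speed limit. One telescoping sum shows that every
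restart lowers $f$, and another shows that a run with no restart has a nearly
stationary average. We also give a short proof of their
$O(\epsilon^{-5/3}\log(1/\epsilon))$ bound for Lipschitz third derivatives.
Both proofs remove the logarithm. In the third-order case this appears to be
new, and the resulting rate is optimal in $\epsilon$.
\end{abstract}

\section{Introduction}

Carmon, Duchi, Hinder and Sidford~\cite{CDHS17} showed in 2017 that momentum
speeds up the search for stationary points of sufficiently smooth non-convex
functions, with no randomization and no dependence on the dimension. Their
proof combines an estimate sequence, a proximal outer loop, a certificate of
non-convexity and a negative curvature step. Later work simplified the case of
Lipschitz Hessians. The case of Lipschitz third derivatives has continued to
rest on the original argument.

A mechanical picture suggests that much less is needed. Release a ball from
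rest in the potential $f$, with no friction. If the ball is ever fast, then by
conservation of energy it has descended. If it stays slow for a long time, then
it has not gone far and the forces on it have nearly cancelled, so the gradient
at its average position is small. We show that these two observations make a
complete proof in discrete time, provided that a fast ball is stopped half way
through its last step.

\subsection{Problem setting}

Let $f:\R^d\to\R$ be bounded below and $L_1$-smooth, meaning that $\nabla f$
is $L_1$-Lipschitz. We are given a point $z_0$, and write
$\Delta=f(z_0)-\inf f$. Using only values and gradients of $f$, we must find
$x$ with $\norm{\nabla f(x)}\le\epsilon$. We work under one of two hypotheses:
\begin{align}
&f\text{ has $L_2$-Lipschitz Hessian and }
0<\epsilon\le\min\{\Delta^{2/3}L_2^{1/3},\,L_1^2/(64L_2)\};
\tag{H2}\label{H2}\\
&f\text{ has $L_3$-Lipschitz third derivatives and }
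0<\epsilon^{2/3}\le\min\{\Delta^{1/2}L_3^{1/6},\,L_1/(8L_3^{1/3})\}.
\tag{H3}\label{H3}
\end{align}
Theorems 1 and 2 of~\cite{CDHS17} give deterministic methods that solve the
problem under~\eqref{H2} and~\eqref{H3}, respectively, with
\begin{equation}\label{eq:target}
C\,\frac{\Delta L_1^{1/2}L_2^{1/4}}{\epsilon^{7/4}}
\quad\text{and}\quad
C\,\frac{\Delta L_1^{1/2}L_3^{1/6}}{\epsilon^{5/3}}
\quad\text{gradient evaluations, where }
C=20\log\frac{500L_1\Delta}{\epsilon^2}.
\end{equation}
Either hypothesis implies $L_1\Delta\ge8\epsilon^2$, so $C>165$. We prove these
complexity bounds with the same hypotheses, oracle and inputs. Our algorithms
differ from theirs.

\subsection{Our contributions}

\paragraph{A proof from two telescoping sums}
In Sections~\ref{sec:components} and~\ref{sec:second} we prove the first bound
in~\eqref{eq:target} with $C=14$. The proof consists of Taylor's theorem, two
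unweighted telescoping sums and a choice of two parameters. It makes no use of
convexity, regularization or eigenvectors, and the method never evaluates $f$.

\paragraph{The third-order bound without a logarithm}
In Section~\ref{sec:third} we prove the second bound with $C=31$. Here we keep
the strategy of~\cite{CDHS17}: run a convex method on a regularized objective,
and exploit any violation of convexity that it meets. We replace both of its
components. A single central difference takes the place of the four cubic
approximation lemmas in \cite[\S B.1--B.2]{CDHS17}. A fixed-length method that
directly reduces the gradient takes the place of the strongly convex solver,
which removes the logarithm.

\subsection{Related work}

Li and Lin~\cite{LL23} first obtained $O(\epsilon^{-7/4})$ with no logarithm.
They freeze and diagonalize the Hessian, and treat two groups of eigenvalues
separately. From them we take the plan of stopping at the first run that does
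not restart. Their heavy-ball method also restarts between two iterates.

The closest work, and the simplest earlier proof known to us, is that of Marumo
and Takeda~\cite{MT23}, which builds on~\cite{MT24}. The frictionless
recursion, the use of the trapezoid rule and the comparison of the average
gradient with the gradient at the average all come from there. Their proof has
three further steps:
\begin{enumerate}[(i)]
\item a weighted sum of $2k-1$ inequalities shows that some iterate among the
first $k$ descends, and function values identify it;
\item a second weighted sum, over all running averages, together with the
Cauchy--Schwarz inequality, shows that one of the averages has a small gradient;
\item an interpolation between two lower bounds on the total squared speed
accounts for runs of different lengths.
\end{enumerate}
Our Lemma~\ref{lem:fast} shows that a single fast step certifies descent at its
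own midpoint, and this makes all three steps unnecessary. Their method does
more than ours, in that it adapts to unknown constants and H\"older exponents;
the theorems of~\cite{CDHS17} do not ask for this.

Other proofs of the $7/4$ exponent use online learning~\cite{CMO23,PJM25},
damping with velocity control~\cite{US26}, or recursive step size
schedules~\cite{HJ26}. Energy arguments and velocity thresholds already appear
in~\cite{JNJ18,US26}, and a continuous-time analysis in~\cite{OMT24}. The
nearly conserved quantity in Lemma~\ref{lem:fast} is a modified energy of the
kind familiar from the St\"ormer--Verlet integrator~\cite{HLW03}; see
also~\cite{Verlet26}.

Under third-order smoothness, the parameter-free method of~\cite{XJC26} follows
the argument of~\cite{CDHS17} and retains its logarithm. Zhou~\cite{Zhou26}
proves deterministic lower bounds of order $\epsilon^{-7/4}$ and
$\epsilon^{-5/3}$ for the two settings. Zhang et al.~\cite{Zhang26} prove the
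latter for randomized methods and list the logarithmic gap as open. Our inner
method belongs to the family begun by the OGM-G method of Kim and
Fessler~\cite{KF21} and developed in~\cite{LPR21,KOPR23}, and
Florea~\cite{Florea24} interprets OGM-G through averaged gradients. We claim no
novelty for its rate on convex functions. Lan, Ouyang and Zhang~\cite{LOZ23}
obtain logarithm-free bounds from a proximal loop when a global lower bound on
the curvature is given.

\subsection{Preliminaries and notation}

Norms are Euclidean. As in~\cite{CDHS17}, $f$ has $L_q$-Lipschitz $q$th
derivative if it is $q$ times differentiable and the $q$th derivative of its
restriction to every unit-speed line is $L_q$-Lipschitz. For $q=2$ this is the
usual Lipschitz condition on $\nabla^2f$ in operator norm.\footnote{A symmetric
trilinear form $T$ on Euclidean space satisfies
$\max|T(a,b,c)|=\max|T(a,a,a)|$ over unit vectors~\cite{Banach38}. This gives
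the equivalence for $f\in C^3$. The general case follows by mollifying $f$ and
applying the Arzel\`a--Ascoli theorem to the Hessians.}
We use three standard forms of Taylor's theorem. The first holds for
$L_1$-smooth $f$, and the others for $f$ with $L_2$-Lipschitz Hessian:
\begin{align}
f(x+v)-f(x)&\le\nabla f(x)^Tv+\tfrac{L_1}{2}\norm{v}^2,\label{eq:smooth}\\
f(x+v)-f(x)&\le\tfrac12\big(\nabla f(x)+\nabla f(x+v)\big)^Tv
+\tfrac{L_2}{12}\norm{v}^3,\label{eq:trapezoid}\\
\norm{\nabla f(x+v)-\nabla f(x)-\nabla^2f(x)v}&\le\tfrac{L_2}{2}\norm{v}^2.
\label{eq:linear}
\end{align}
Inequality~\eqref{eq:trapezoid} is the trapezoid rule. For
$h(\tau)=f(x+\tau v)$, its error equals
$\int_0^1(\frac12-\tau)(h''(\tau)-h''(\frac12))\,d\tau$.

\section{Algorithm components}\label{sec:components}

Algorithm~\ref{alg:speed} has a speed limit $r$ and a run length $N$. A
\emph{run} starts from rest and ends in a restart or an output. We analyze the
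two endings in turn, for $L_1$-smooth $f$ with $L_2$-Lipschitz Hessian.

\begin{algorithm}[ht]
\caption{\textsc{Speed-Limit}$(f,x_0,L_1,r,N)$}\label{alg:speed}
\begin{algorithmic}[1]
\State $v_0\gets0$
\For{$t=0,\ldots,N-1$}
\State $v_{t+1}\gets v_t-\frac{1}{L_1}\nabla f(x_t)$
\If{$\norm{v_{t+1}}>r$} restart at line 1 with $x_0\gets x_t+\frac12v_{t+1}$
\EndIf
\State $x_{t+1}\gets x_t+v_{t+1}$
\EndFor
\State \Return $\bar x=\frac1N\sum_{t=0}^{N-1}x_t$
\end{algorithmic}
\end{algorithm}

\subsection{Speed as a certificate of descent}

\begin{lemma}\label{lem:fast}
If a run from $x_0$ ends in a restart at $x^+=x_t+\frac12v_{t+1}$, then
\[
f(x^+)\le f(x_0)-\big(\tfrac38L_1-\tfrac1{12}L_2Nr\big)r^2.
\]
\end{lemma}

\begin{proof}
For $1\le s\le t$ we have $\norm{v_s}\le r$ and
$\nabla f(x_{s-1})+\nabla f(x_s)=L_1(v_{s-1}-v_{s+1})$.
By~\eqref{eq:trapezoid},
\[
f(x_s)-f(x_{s-1})\le\tfrac{L_1}{2}\big(v_{s-1}^Tv_s-v_s^Tv_{s+1}\big)
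+\tfrac{L_2}{12}r^3.
\]
For the final half step, \eqref{eq:smooth} and
$\nabla f(x_t)=L_1(v_t-v_{t+1})$ give
\[
f(x^+)-f(x_t)\le\tfrac{L_1}{2}v_t^Tv_{t+1}-\tfrac{3L_1}{8}\norm{v_{t+1}}^2.
\]
Add these $t+1$ inequalities. Since $v_0=0$, all the inner products cancel.
The claim follows from $\norm{v_{t+1}}>r$ and $t\le N$.
\end{proof}

\subsection{Averaging a slow run}

\begin{lemma}\label{lem:slow}
If a run returns $\bar x$, then
$\norm{\nabla f(\bar x)}\le L_1r/N+\frac18L_2(Nr)^2$.
\end{lemma}

\begin{proof}
Every step has length at most $r$, so
$\norm{x_t-\bar x}\le\frac rN\sum_{s=0}^{N-1}|t-s|\le Nr/2$ for $0\le t<N$.
Apply~\eqref{eq:linear} at $\bar x$ with $v=x_t-\bar x$ and average over $t$.
The Hessian terms sum to zero, leaving
\[
\Big\|\frac1N\sum_{t=0}^{N-1}\nabla f(x_t)-\nabla f(\bar x)\Big\|
\le\frac{L_2}{8}(Nr)^2.
\]
The sum of the gradients telescopes to $-L_1v_N$, whose norm is at most $L_1r$.
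\end{proof}

\section{Accelerating with a Lipschitz Hessian}\label{sec:second}

It remains to make each term in Lemma~\ref{lem:slow} at most $\epsilon/2$ and
to count the runs.

\begin{theorem}\label{thm:second}
Let $f$ be $L_1$-smooth and assume~\eqref{H2}. Set
\[
\kappa=\frac{L_1}{\sqrt{L_2\epsilon}},\qquad
N=\lceil2\sqrt\kappa\,\rceil,\qquad
r=\frac2N\sqrt{\frac{\epsilon}{L_2}}.
\]
Started at $z_0$, Algorithm~\ref{alg:speed} returns $\bar x$ with
$\norm{\nabla f(\bar x)}\le\epsilon$ after at most
$14\,\Delta L_1^{1/2}L_2^{1/4}\epsilon^{-7/4}$ gradient evaluations and no
function evaluations.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slow}, any output satisfies
$\norm{\nabla f(\bar x)}\le2\kappa\epsilon/N^2+\epsilon/2\le\epsilon$.

Hypothesis~\eqref{H2} says that $\kappa\ge8$ and that
$M:=\Delta L_2^{1/2}\epsilon^{-3/2}\ge1$. Hence
$N\le2\sqrt\kappa+1\le\sqrt{6\kappa}$ and $L_2Nr=2L_1/\kappa\le L_1/4$. By
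Lemma~\ref{lem:fast}, each restart lowers $f$ by at least
\[
\frac{L_1r^2}{3}=\frac{4\kappa}{3N^2}\cdot\frac{\epsilon^{3/2}}{L_2^{1/2}}
\ge\frac{2\Delta}{9M}.
\]
There are therefore at most $1+\frac92M\le\frac{11}2M$ runs. Each evaluates at
most $N$ gradients, for a total of at most
$\frac{11}2M\sqrt{6\kappa}\le14M\sqrt\kappa$.
\end{proof}

\section{Exploiting third-order smoothness}\label{sec:third}

To reach the rate $\epsilon^{-5/3}$, we let a run travel a distance of order
$(\epsilon/L_3)^{1/3}$. At that scale the error in Lemma~\ref{lem:slow} is too
large, so we turn from averaging to the strategy of~\cite{CDHS17}. Call $(u,v)$
a \emph{witness} for a function $F$ if
\[
F(u)<F(v)+\nabla F(v)^T(u-v).
\]
Section~\ref{sub:witness} turns a witness into descent,
Section~\ref{sub:brake} finds a small gradient when there is no witness, and
Section~\ref{sub:rate} combines the two.

\subsection{Using a witness}\label{sub:witness}

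The iterations below control the function value at $u$, and we wish to avoid
bounding it at $v$. We therefore step symmetrically from $v$ and compare the
result with $f(u)$.

\begin{lemma}\label{lem:probe}
Let $f$ have $L_3$-Lipschitz third derivatives, and let $(u,v)$ be a witness for
$f+\frac\alpha2\norm{\cdot-z}^2$. Put $s=\norm{u-v}>0$ and $\delta=(u-v)/s$.
For every $\eta>s$,
\[
\min\{f(v+\eta\delta),f(v-\eta\delta)\}
\le f(u)-(\eta^2-s^2)\Big(\frac\alpha2-\frac{L_3\eta^2}{24}\Big).
\]
\end{lemma}

\begin{proof}
Let $h(\tau)=f(v+\tau\delta)$, and write
\[
h(\tau)=f(u)+(\tau-s)k(\tau),\qquad\text{where }
k(\tau)=\int_0^1h'\big(s+\xi(\tau-s)\big)\,d\xi.
\]
Then $f(u)-h(0)-sh'(0)=s^2k'(0)$, so the witness condition reads
$k'(0)<-\alpha/2$. The function $k''$ is Lipschitz with constant
$L_3\int_0^1\xi^3\,d\xi=L_3/4$. Expanding $k(\pm\eta)$ to second order about
$0$ gives
\begin{equation}\label{eq:central}
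\frac{k(\eta)-k(-\eta)}{2\eta}\le k'(0)+\frac{L_3\eta^2}{24}.
\end{equation}
Finally, $\min\{h(\eta),h(-\eta)\}$ is at most the convex combination
\[
\frac{\eta+s}{2\eta}h(\eta)+\frac{\eta-s}{2\eta}h(-\eta)
=f(u)+(\eta^2-s^2)\,\frac{k(\eta)-k(-\eta)}{2\eta}.\qedhere
\]
\end{proof}

\subsection{Braking to a small gradient}\label{sub:brake}

Let $F$ be $L$-smooth and let $N\ge2$. The following method moves along a
running average $m_n$ of gradients with shrinking steps. Its index counts down.
Start from $x_N=z$ and $m_N=0$, and for $n=N,\ldots,2$ set
\begin{equation}\label{eq:brake}
y_n=x_n-\frac{n}{4L}m_n,\qquad
m_{n-1}=m_n+\frac{2}{n+1}\big(\nabla F(y_n)-m_n\big),\qquad
x_{n-1}=x_n-\frac{n}{4L}m_{n-1}.
\end{equation}
Finish with $x_0=x_1-\frac1{5L}\nabla F(x_1)$, so that by smoothness
\begin{equation}\label{eq:last}
F(x_0)\le F(x_1)-\tfrac{9}{50L}\norm{\nabla F(x_1)}^2.
\end{equation}
The analysis uses convexity only on the pairs
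\begin{equation}\label{eq:list}
(x_N,y_N),\ldots,(x_2,y_2),\quad(x_0,y_N),\ldots,(x_0,y_2).
\end{equation}

\begin{lemma}\label{lem:brake}
Let $\lambda_n=n(n+1)/(16L)$.
\begin{enumerate}[(a)]
\item If $1\le n\le N$ and no pair $(x_j,y_j)$ with $j>n$ is a witness for $F$,
then $F(x_n)+\lambda_n\norm{m_n}^2\le F(z)$.
\item If no pair in~\eqref{eq:list} is a witness for $F$, then
$\norm{\nabla F(x_1)}^2\le\frac{20L}{N(N+1)}\big(F(z)-F(x_0)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the affine functions
\[
Q_n(w)=F(x_n)+m_n^T(w-x_n)+\lambda_n\norm{m_n}^2,\qquad
\ell_n(w)=F(y_n)+\nabla F(y_n)^T(w-y_n),
\]
and note that $Q_N\equiv F(z)$. Fix $n\ge2$, and put $\theta=\frac2{n+1}$,
$b=\frac n{4L}$ and $e=\nabla F(y_n)-m_n$. The coefficients satisfy
\[
\lambda_{n-1}=(1-\theta)\lambda_n,\qquad b=2\theta\lambda_n,\qquad
Lb\theta\le1-\theta.
\]
The $L$-smooth function $x\mapsto F(x)+m_{n-1}^T(w-x)$ has gradient
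$(1-\theta)e$ at $y_n$, and $x_{n-1}=y_n-b\theta e$. Therefore
\[
F(x_{n-1})+m_{n-1}^T(w-x_{n-1})
\le F(y_n)+m_{n-1}^T(w-y_n)-\tfrac12(1-\theta)b\theta\norm{e}^2.
\]
Expanding $m_{n-1}=m_n+\theta e$ and using $bm_n=x_n-y_n$ gives
\[
\lambda_{n-1}\norm{m_{n-1}}^2
=(1-\theta)\big(\lambda_n\norm{m_n}^2+e^T(x_n-y_n)
+\tfrac12b\theta\norm{e}^2\big).
\]
When we add the last two displays, the terms in $\norm{e}^2$ cancel and the
right side becomes
$\theta\ell_n(w)+(1-\theta)\big(Q_n(w)+\ell_n(x_n)-F(x_n)\big)$.
So, if $(x_n,y_n)$ is not a witness,
\begin{equation}\label{eq:step}
Q_{n-1}(w)\le(1-\theta)Q_n(w)+\theta\ell_n(w)\qquad\text{for all }w.
\end{equation}

For (a), take $w=x_n$ in~\eqref{eq:step}. Since
$\ell_n(x_n)\le F(x_n)\le Q_n(x_n)$, we obtain
\[
Q_{n-1}(x_{n-1})=Q_{n-1}(x_n)-b\norm{m_{n-1}}^2\le Q_n(x_n).
\]
Induction from $Q_N(x_N)=F(z)$ proves (a).

For (b), take $w=x_0$. Since $\ell_n(x_0)\le F(x_0)$,
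inequality~\eqref{eq:step} gives
$Q_{n-1}(x_0)-F(x_0)\le\frac{\lambda_{n-1}}{\lambda_n}(Q_n(x_0)-F(x_0))$.
Hence
\[
Q_1(x_0)-F(x_0)\le\tfrac{2}{N(N+1)}\big(F(z)-F(x_0)\big).
\]
On the other hand, with $g=\nabla F(x_1)$, inequality~\eqref{eq:last} gives
\[
L\big(Q_1(x_0)-F(x_0)\big)
\ge\tfrac9{50}\norm{g}^2-\tfrac15m_1^Tg+\tfrac18\norm{m_1}^2
=\tfrac1{10}\norm{g}^2+\tfrac18\norm{m_1-\tfrac45g}^2.
\]
Dropping the last square proves (b).
\end{proof}

\subsection{A rate with no logarithm}\label{sub:rate}

Algorithm~\ref{alg:brake} uses a radius $\rho$, a regularization weight
$\alpha$ and a target decrease $D$. We set
\begin{equation}\label{eq:params}
\rho=\Big(\frac{\epsilon}{4L_3}\Big)^{1/3},\qquad
\alpha=\frac{\epsilon}{2\rho},\qquad
D=\frac{\alpha\rho^2}{2},\qquad
L=L_1+\alpha,\qquad
N=\Big\lceil\sqrt{10L/\alpha}\,\Big\rceil.
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Brake-and-Probe}$(f,z,\rho,\alpha,D,L,N)$}\label{alg:brake}
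\begin{algorithmic}[1]
\State Run the method of Section~\ref{sub:brake} from $z$ on
$F=f+\frac\alpha2\norm{\cdot-z}^2$, and set $S\gets\{x_0,\ldots,x_N\}$
\If{the list~\eqref{eq:list} contains a witness for $F$}
\State let $(u,v)$ be the first one, and add the points
$v\pm4\rho\,(u-v)/\norm{u-v}$ to $S$
\EndIf
\If{some $z^+\in S$ has $f(z^+)\le f(z)-D$} restart at line 1 with $z\gets z^+$
\EndIf
\State \Return $x_1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:third}
Let $f$ be $L_1$-smooth and assume~\eqref{H3}. Started at $z_0$ with the
parameters~\eqref{eq:params}, Algorithm~\ref{alg:brake} returns $x_1$ with
$\norm{\nabla f(x_1)}\le\epsilon$ after at most
$31\,\Delta L_1^{1/2}L_3^{1/6}\epsilon^{-5/3}$ gradient evaluations and at most
three times as many function evaluations.
\end{theorem}

\begin{proof}
Consider a run that returns. Since $f>f(z)-D$ on $S$ and $F(z)=f(z)$,
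\begin{equation}\label{eq:local}
\tfrac\alpha2\norm{x-z}^2+\big(F(z)-F(x)\big)<D=\tfrac\alpha2\rho^2
\qquad\text{for all }x\in S.
\end{equation}

We first show that the run has no witness. Otherwise let $(u,y_n)$ be the
first, where $u$ is $x_n$ or $x_0$. In both cases Lemma~\ref{lem:brake}(a)
and~\eqref{eq:last} give $F(u)\le F(z)$ and
\[
F(z)-F(x_n)\ge\lambda_n\norm{m_n}^2\ge L\norm{y_n-x_n}^2
\ge\tfrac\alpha2\norm{y_n-x_n}^2.
\]
By~\eqref{eq:local}, each of $\norm{u-z}$, $\norm{z-x_n}$ and $\norm{x_n-y_n}$
is less than $\rho$, so $\norm{u-y_n}<3\rho$. Apply Lemma~\ref{lem:probe} with
$\eta=4\rho$, for which $L_3\eta^2/24=\alpha/3$. As $f(u)\le F(u)\le f(z)$, one
of the two added points has value at most
$f(z)-\frac76\alpha\rho^2\le f(z)-D$. The run would then have restarted, a
contradiction.

Both parts of Lemma~\ref{lem:brake} thus apply. With~\eqref{eq:local}, they give
$\norm{x_1-z}\le\rho$ and
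$\norm{\nabla F(x_1)}^2\le20LD/N^2\le\alpha^2\rho^2$. Consequently
\[
\norm{\nabla f(x_1)}\le\norm{\nabla F(x_1)}+\alpha\norm{x_1-z}
\le2\alpha\rho=\epsilon.
\]

It remains to count. Hypothesis~\eqref{H3} says that
$\kappa:=L_1L_3^{-1/3}\epsilon^{-2/3}\ge8$ and
$M:=\Delta L_3^{1/3}\epsilon^{-4/3}\ge1$. Each restart lowers $f$ by at least
$D$, so there are at most $1+\Delta/D=1+4^{4/3}M\le7.4M$ runs. Each run
evaluates $N$ gradients and at most $2N+2\le3N$ function values, and
\[
N\le1+\sqrt{10+10\cdot2^{1/3}\kappa}\le4.1\sqrt\kappa.
\]
The number of gradient evaluations is therefore at most $31M\sqrt\kappa$.
\end{proof}

As in~\cite{CDHS17}, one method can also serve both hypotheses.
Under~\eqref{H2}, the function $k'$ in Lemma~\ref{lem:probe} is
$(L_2/3)$-Lipschitz, so the error term in~\eqref{eq:central} becomes
$L_2\eta/6$. If we take $\rho=(\epsilon/(4L_2))^{1/2}$ in~\eqref{eq:params},
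this term again equals $\alpha/3$ at $\eta=4\rho$, and the proof of correctness
is unchanged. With $M$ and $\kappa$ as in Section~\ref{sec:second},
Algorithm~\ref{alg:brake} then makes at most $9M$ runs of length
$N\le3.75\sqrt\kappa$. This gives a second proof of the first bound
in~\eqref{eq:target}, with $C=34$.

\end{document}
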